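\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[section]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\btq}{\tilde{\mathbf{q}}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
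\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The Capacity of a Proposal Cloud:\\
Sharp Speed Limits, Optimal Algorithms, Simplicial Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parallel Markov chain Monte Carlo (pMCMC) step of random walk type embeds the current state in a cloud of $N$ points and then moves within the cloud. We ask how far such a step can travel when both the shape of the cloud and the acceptance rule may be chosen freely. For every $1$-strongly log-concave target on $\RR^d$ we prove that the expected squared jump distance is at most $4d(1-N^{-1/d})$, and at most $2d(1-N^{-2/d})$ under Barker's rule. The bounds hold for all $N$ and $d$ and require neither smoothness nor reversibility. The proof treats the cloud as a codebook for a channel whose noise is the target.

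For the standard Gaussian target both bounds are attained as $N\to\infty$, uniformly in $d$, the first by a new over-relaxed rule of linear cost. It follows that the best cloud of $N$ points travels only as far as multiple-try Metropolis with $\sqrt N$ tries. Finally, we show that under Barker's rule the regular simplex is optimal in the first two terms of the large $N$ expansion. It is nevertheless not the best cloud: an over-relaxed cloud of much lower dimension halves the second term.
\end{abstract}

{\noindent\small\textit{\textbf{Keywords:} parallel (multiproposal) MCMC, simplicial sampler, multiple-try Metropolis, optimal scaling, over-relaxation, entropy inequalities.}}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Parallel hardware can evaluate a target density at many points at once. Parallel MCMC algorithms use this capability by generating a cloud of proposals around the current state and selecting the next state from it. Glatt-Holtz, Holbrook, Krometis and Mondaini \cite{GHKM22}, building on \cite{Tje04,Cal14}, give general conditions under which such a procedure is exact. In their extended phase space the current state is a label attached to one point of the cloud, and the selection step resamples the label while the cloud stays fixed.

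This framework leaves two choices to the designer. The first is the shape of the cloud. The examples in \cite{GHKM22} include conditionally independent clouds and regular simplices, but cubes, lattices and trees are equally admissible. The second is the acceptance rule, which may be any Markov chain on the labels with the correct stationary law. It is natural to ask what the best combination of shape and rule achieves. We answer this question for the expected squared jump distance, the usual criterion of optimal scaling theory. Section~\ref{sec:cont} summarizes the results and Section~\ref{sec:lit} reviews earlier work.

\subsection{Contribution overview}\label{sec:cont}

Write $p$ for the number of proposals and $N=p+1$. Table~\ref{tab} lists the largest expected squared jump distance available to three classes of random walk samplers.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
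Sampler & Speed limit & When $\log N\ll d$\\
\midrule
Any cloud, Barker's rule & $2d(1-N^{-2/d})$ & $4\log N$\\
Any cloud, any rule & $4d(1-N^{-1/d})$ & $4\log N$\\
Multiple-try Metropolis & $4d(1-N^{-2/d})$ & $8\log N$\\
\bottomrule
\end{tabular}
\caption{Speed limits for the target $\cN(0,I_d)$. Each holds for all $N$ and $d$, and each is attained up to a factor which tends to one as $N\to\infty$, uniformly in $d$.}\label{tab}
\end{table}

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:limit}, establishes the first two bounds for every strongly log-concave target. If the cloud is $\{\by-\bc_j\}_j$ and the current state $\bq$ has label $K$, then
\begin{equation*}
\by=\bc_K+\bq .
\end{equation*}
Thus the position $\by$ of the cloud is the output of an additive noise channel. The shape $(\bc_j)_j$ is the codebook, the label is the message, and the noise is a draw from the target. The sampler can move only when the message cannot be decoded, and $N$ codewords that are too far apart can be decoded.

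A direct entropy count gives only the third line of the table. The second line uses the fact that the old and the new label explain the \emph{same} output from the \emph{same} codebook. We exploit this by revealing $\by$ gradually along a Brownian bridge.

In Section~\ref{sec:design} we show that conditionally independent Gaussian clouds attain both cloud bounds (Theorem~\ref{thm:sharp}). The larger one is attained by Algorithm~\ref{alg:over}. The third line is an easier benchmark (Proposition~\ref{prop:mtm}), and it equals the second with $N$ replaced by $N^2$. Confining the forward and reverse moves to one cloud therefore costs a square root in the number of proposals.

Section~\ref{sec:simplex} concerns the simplicial sampler. With $L=\log N$, its optimal jump distance is $4L-(4+o(1))\sqrt{2L\log L}$, whatever the acceptance rule. No cloud improves on this expansion under Barker's rule. However, an over-relaxed cloud in a subspace of dimension about $L^{3/2}$ achieves $4L-(2+o(1))\sqrt{2L\log L}$ (Theorem~\ref{thm:simplex}).

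\subsection{Literature review}\label{sec:lit}

Label resampling and the conditionally independent Gaussian cloud are due to \cite{Tje04}, repeated resampling to \cite{Cal14}, and the simplicial sampler to \cite{Hol23}. These methods are unified in \cite{GHKM22}, which lists their optimal scaling as an open problem. The sequel \cite{GHKM26} studies the limit $p\to\infty$ and leaves open how conditionally independent clouds compare with the multiple-try method of \cite{LLW00}. Mixing rates for preconditioned Crank--Nicolson versions of both methods, uniform in $p$, are obtained in \cite{CGMS26}. Scaling limits in the tradition of \cite{RGG97} are derived for particular multiple-try schemes in \cite{BDM12,GMZ23}.

The closest result is that of Pozza and Zanella \cite{PZ24}. They consider reversible multiproposal kernels whose proposals have isotropic Gaussian marginals, on smooth strongly log-concave targets with condition number $\kappa$. They bound the spectral gap by a constant times $\kappa(\log p+\log d)^2/d$. Their argument treats clouds and multiple-try schemes together, and so does not distinguish them. For clouds, Corollary~\ref{cor:ess} gives $2\kappa\log N/d$ with no assumption on the law of the shape. The recent resolution of the weak simplex conjecture \cite{Mul26} also optimizes over $N$-point configurations in Gaussian noise, but for a different objective, the decoding error at fixed energy.

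Our methods have several sources. Entropy inequalities are proved along the Brownian bridge, or F\"ollmer process, in \cite{Leh13,EM20}. The factor of two that we gain resembles the one in the symmetrized Talagrand inequality \cite{Fat18}, whose stochastic proof \cite{CFM24} also pairs the times $t$ and $1-t$. We use the I-MMSE formula \cite{GSV05} and extend to log-concave noise a differential inequality from \cite{GWSV11}. In the special case of Barker's rule and a Gaussian target, our bound reduces through the channel interpretation to Stam's inequality \cite{Sta59}. The lower bounds combine random coding, the truncation argument of \cite{CD18}, and over-relaxation \cite{Adl81,Nea98}. The simplex computation is related to the analysis of orthogonal signals in \cite{PPV11}.

\section{A speed limit for proposal clouds}\label{sec:limit}

This section defines the class of samplers and states the main bound. Appendix~\ref{app:tools} collects the tools we use, and all proofs are in Appendix~\ref{app:proofs}. Logarithms are natural.

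\subsection{Cloud samplers}

Fix a target $\mu(d\bq)=\pi(\bq)\,d\bq$ on $\RR^d$ and let $N=p+1\geq 2$.

\begin{Definition}\label{def:cloud}
A \emph{cloud sampler} with $N$ points consists of the following.
\begin{itemize}
\item[(i)] The joint law of a \emph{shape} $C=(\bc_0,\dots,\bc_p)\in(\RR^d)^N$ and a \emph{label} $K\in\{0,\dots,p\}$. We write $\beta_k=\Prb(K=k\mid C)$.
\item[(ii)] An \emph{acceptance rule}, namely a stochastic matrix $(\alpha_{k,j})$, depending measurably on $C$ and on $\by\in\RR^d$, such that almost everywhere
\begin{equation}\label{eq:balance}
\sum_{k=0}^p\beta_k\,\pi(\by-\bc_k)\,\alpha_{k,j}=\beta_j\,\pi(\by-\bc_j),\qquad j=0,\dots,p .
\end{equation}
\end{itemize}
From the state $\bq$ one draws $(C,K)$ independently of $\bq$, sets $\by=\bq+\bc_K$, and forms the cloud $\bq_j=\by-\bc_j$. One then draws $J$ from $\alpha_{K,\cdot}$ and moves to $\btq=\bq_J$.
\end{Definition}

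When $\bq\sim\mu$, condition \eqref{eq:balance} says that $(C,\by,K)$ and $(C,\by,J)$ have the same law. In particular $\btq\sim\mu$. \emph{Barker's rule} is the choice $\alpha_{k,j}\propto\beta_j\pi(\bq_j)$. We measure speed by
\begin{equation*}
\cJ:=\Exp|\btq-\bq|^2,\qquad \bq\sim\mu .
\end{equation*}
The law of the shape and the rule may both be tailored to the target. The restriction is that the shape does not depend on the current state.

\begin{Remark}
Definition~\ref{def:cloud} describes the random walk case of \cite[Section 3]{GHKM22}. Take there the coordinate flip involutions, together with proposal kernels whose increments have a law independent of the current state. With $\by=\bq_0$ and $\bc_j=\bq_0-\bq_j$, hypothesis (H2) of \cite[Theorem 3.3]{GHKM22} becomes \eqref{eq:balance}. Carrying the label from one cloud to the next, as is done there, does not change the stationary law of $(\bq,\btq)$. Resampling the label $n$ times replaces $\alpha$ by $\alpha^n$, which again satisfies \eqref{eq:balance}.

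If the $\bc_j$ are i.i.d.\ and $K$ is independent and uniform, we obtain the conditionally independent cloud, with $\by$ as its preliminary draw. If instead $C$ lists the vertices of a randomly rotated and rescaled regular simplex, we speak of a \emph{simplicial sampler}, whatever the rule.
\end{Remark}

\subsection{Main result}

We call $\mu$ \emph{$m$-strongly log-concave} if $\pi=e^{-\Phi}$ with $\Phi:\RR^d\to\RR\cup\{\infty\}$ and $\Phi-\frac m2|\cdot|^2$ convex, where $m>0$.

\begin{Theorem}\label{thm:main}
Let $\mu$ be $m$-strongly log-concave on $\RR^d$. Every cloud sampler with $N$ points satisfies
\begin{equation}\label{eq:main}
m\cJ\leq 4d\,(1-N^{-1/d})\leq 4\log N .
\end{equation}
Under Barker's rule,
\begin{equation}\label{eq:barker}
m\cJ\leq 2d\,(1-N^{-2/d}).
\end{equation}
If $\mu=\cN(0,I_d)$, then for every rule and every orthonormal basis $\be_1,\dots,\be_d$,
\begin{equation}\label{eq:prod}
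\prod_{i=1}^d\Big(1-\tfrac14\Exp\langle\be_i,\btq-\bq\rangle^2\Big)\geq\frac1N .
\end{equation}
\end{Theorem}

See Appendix~\ref{app:main} for the proof. For reversible samplers the theorem also limits statistical efficiency.

\begin{Corollary}\label{cor:ess}
Consider a $\mu$-reversible cloud sampler with $N$ points.
\begin{itemize}
\item[(i)] If $\Phi\in C^2$ and $mI_d\leq\nabla^2\Phi\leq\kappa mI_d$, then its spectral gap is at most $2\kappa(1-N^{-1/d})$.
\item[(ii)] Let $\mu=\cN(0,I_d)$. Let $\mathrm{ESS}_i$ be the effective sample size per step of $\langle\be_i,\bq\rangle$, that is, the reciprocal of the asymptotic variance of its ergodic average. Then
\begin{equation*}
\prod_{i=1}^d(1+\mathrm{ESS}_i)\leq N .
\end{equation*}
\end{itemize}
\end{Corollary}

\begin{Remark}
The class of cloud samplers is preserved by invertible affine maps. Hence (ii) applies to the whitened coordinates of any nondegenerate Gaussian, under any preconditioning. The experiments of \cite[Section 5.1]{GHKM22} use $10^5$ proposals in dimensions $100$, $500$ and $1000$. At these sizes, every reversible cloud sampler has a coordinate with at most $0.123$, $0.024$ and $0.012$ effective samples per step, respectively.
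\end{Remark}

\section{Applications for algorithm design}\label{sec:design}

\subsection{An over-relaxed cloud sampler}

Barker's rule forgets the old label. To go beyond \eqref{eq:barker}, Algorithm~\ref{alg:over} favors points on the far side of the cloud. It performs a Metropolis--Hastings step on the labels, so it is reversible for every target. It needs one parallel batch of target evaluations and $O(Nd)$ further operations, since only two rows of the matrix $Q$ are computed.

\begin{algorithm}[h]
\caption{(Over-relaxed cloud sampler, one step from $\bq$)}\label{alg:over}
\begin{algorithmic}[1]
\State Parameters: $p\geq1$ and $\rho\in(0,1)$.
\State Draw $\bc_0,\dots,\bc_p$ independently from $\cN\big(0,\frac{2\rho}{1-\rho}I_d\big)$. Set $\bq_j=\bq+\bc_0-\bc_j$.
\State Let $Q_{k,\cdot}$ be the probability vector on $\{j\neq k\}$ with
\begin{equation*}
Q_{k,j}\propto\Big[\pi(\bq_j)\exp\Big(\tfrac\rho4|\bc_j|^2-\tfrac12\langle\bc_k,\bc_j\rangle\Big)\Big]^{1/(1-\rho)} .
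\end{equation*}
\State Draw $j$ from $Q_{0,\cdot}$. (If all its weights vanish, stay at $\bq$.)
\State Move to $\bq_j$ with probability $1\wedge\dfrac{\pi(\bq_j)Q_{j,0}}{\pi(\bq_0)Q_{0,j}}$. Otherwise stay at $\bq$.
\end{algorithmic}
\end{algorithm}

By exchangeability, starting from the label $0$ gives the same kernel as starting from a uniform label. For the next two results set
\begin{equation}\label{eq:Lambda}
L=\log N,\qquad \Lambda=L-3\sqrt{L\log L}.
\end{equation}
We write $\epsilon_N$ for any quantity that is $O(\sqrt{\log L/L})$ as $N\to\infty$, uniformly in $d\geq1$.

\begin{Theorem}\label{thm:sharp}
Let $\mu=\cN(0,I_d)$.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg:over} with $\rho=1-e^{-\Lambda/d}$ has $\cJ\geq(1-\epsilon_N)\,4d(1-N^{-1/d})$.
\item[(ii)] The conditionally independent cloud with $\bc_j\sim\cN(0,(e^{2\Lambda/d}-1)I_d)$ and Barker's rule has $\cJ\geq(1-\epsilon_N)\,2d(1-N^{-2/d})$.
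\end{itemize}
\end{Theorem}

Thus the best rule improves on Barker's by the asymptotic factor $2/(1+N^{-1/d})$. When $\log N\ll d$ this factor tends to one. In that regime a properly tuned \cite[Algorithm 4.1]{GHKM22} is optimal to first order among all cloud samplers.

\subsection{Comparison with multiple-try Metropolis}

Recall the multiple-try method with general weights \cite{LLW00,PBF10}. One draws increments $\bv_1,\dots,\bv_p$ from a symmetric law and selects $\btq=\bq+\bv_j$ with a probability $Q$ proportional to a weight $\omega(\bq,\bv_j)$. One then draws $p-1$ fresh increments and computes the probability $\tilde Q$ with which, from $\btq$, the increment $-\bv_j$ would be selected against them. The move is accepted with probability $1\wedge[\pi(\btq)\tilde Q/(\pi(\bq)Q)]$.

\begin{Proposition}\label{prop:mtm}
Let $\mu=\cN(0,I_d)$. Suppose that a $\mu$-invariant kernel moves to one of the points $\bq+\bv_0,\dots,\bq+\bv_p$, where $(\bv_j)_j$ is independent of $\bq$. Then $\cJ\leq4d(1-N^{-2/d})$. This bound is attained up to the factor $1-\epsilon_N$ by multiple-try Metropolis with
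\begin{equation*}
\rho=1-e^{-2\Lambda/d},\qquad \bv_j\sim\cN(0,4\rho I_d),\qquad
\omega(\bq,\bv)=\big[\pi(\bq+\bv)e^{|\bv|^2/4}\big]^{1/(2-2\rho)} .
\end{equation*}
\end{Proposition}

Combining this with Theorems~\ref{thm:main} and~\ref{thm:sharp} gives the square root law.

\begin{Corollary}
For $\mu=\cN(0,I_d)$, the ratio of the supremum of $\cJ$ over cloud samplers with $N^2$ points to its supremum over random walk multiple-try samplers with $N-1$ tries tends to one as $N\to\infty$, uniformly in $d$.
\end{Corollary}

\begin{Remark}
A multiple-try step uses two consecutive batches of evaluations, whereas a cloud step uses one. When $\log N\ll d$, two cloud steps with batches of size $N$ therefore accumulate the same squared jump distance, to first order, as one multiple-try step with batches of that size.
\end{Remark}

\section{Simplicial samplers}\label{sec:simplex}

When $d\geq p$, the regular simplex is the natural candidate for the best cloud. Deciding whether it is the best requires the second term of the expansion. Set
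\begin{equation*}
L=\log N,\qquad \ell=\sqrt{2L\log L}.
\end{equation*}

\begin{Theorem}\label{thm:simplex}
Let $\mu=\cN(0,I_d)$ with $d\geq p$. The following hold as $N\to\infty$, with error terms that depend only on $N$.
\begin{itemize}
\item[(i)] Every simplicial sampler, with any edge length distribution and any rule, has $\cJ\leq4L-(4-o(1))\ell$. Barker's rule with squared edge length $4(L-\ell-3\log L)$ attains this expansion, and moves with probability $1-O(L^{-1/2})$.
\item[(ii)] Every cloud sampler that uses Barker's rule has $\cJ\leq4L-(4-o(1))\ell$.
\item[(iii)] There is a reversible cloud sampler, whose shape is i.i.d.\ Gaussian in a subspace of dimension $\lceil2L^2/\ell\rceil$, with $\cJ\geq4L-(2+o(1))\ell$.
\end{itemize}
\end{Theorem}

In particular, for all large $N$ the regular simplex is not an optimal cloud. By (i) and (ii), its second term cannot be improved by changing only the rule or only the shape. Note also that the acceptance rate in (i) tends to one, in contrast with the value $0.234$ for a single proposal \cite{RGG97}.

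\section{Outlook}

Several questions remain. We have not shown that the coefficient $2$ in Theorem~\ref{thm:simplex}(iii) is optimal, and we do not know whether the simplex is exactly optimal under Barker's rule for each $N$. Our lower bounds concern the jump distance only, and we do not claim that Corollary~\ref{cor:ess} is sharp. Their errors decay slowly in $N$, so the behavior of Algorithm~\ref{alg:over} at practical sizes needs numerical study.

Finally, Theorem~\ref{thm:main} does not cover clouds whose shape depends on the state, such as those of the multiproposal pCN and Hamiltonian methods in \cite{GHKM22}. No bound of this form can hold for all such clouds, since the proposals could be exact draws from the target. For pCN one would instead seek a bound on the motion in the directions informed by the likelihood.

\appendix

\section{Appendix: Some information-theoretic tools}\label{app:tools}

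We write $H$ for Shannon entropy, $\cI$ for mutual information and $\|\cdot\|$ for the Hilbert--Schmidt norm.

\paragraph{Filtering along a bridge.}
Let $Y$ be a random vector with finite moments of all orders, and let $A$ be a random variable with finitely many values. Let $B$ be a standard Brownian motion independent of $(A,Y)$, and set $O_\tau=\tau Y+B_\tau$. We use two facts. The I-MMSE formula \cite{GSV05} states that
\begin{equation*}
\cI(Y;O_\tau)=\frac12\int_0^\tau\Exp|Y-\Exp[Y\mid O_\sigma]|^2\,d\sigma .
\end{equation*}
The filtering equation \cite{FKK72} states that, for a vector $X$ which is a function of $A$,
\begin{equation*}
d\,\Exp[X\mid O_\tau]=\Cov(X,Y\mid O_\tau)\,d\hat B_\tau
\end{equation*}
for a standard Brownian motion $\hat B$. Here $O_\tau$ is a sufficient statistic for the path up to time $\tau$.

Substitute $\tau=t/(1-t)$ with $t\in[0,1)$, and define
\begin{equation*}
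Y_t=(1-t)O_{t/(1-t)},\qquad
b_t=\frac{\Exp[Y\mid Y_t]}{1-t},\qquad
b_t^A=\frac{\Exp[Y\mid A,Y_t]}{1-t}.
\end{equation*}
Given $Y$, the process $Y_t$ is a Brownian bridge from $0$ to $Y$, and $Y_t\sim\cN(tY,t(1-t)I_d)$. We have $\cI(A;Y_t)=\cI(Y;Y_t)-\cI(Y;Y_t\mid A)$. Applying the I-MMSE formula to both terms gives
\begin{equation}\label{eq:immse}
\cI(A;Y_t)=\frac12\int_0^t\Exp|b_s^A-b_s|^2\,ds .
\end{equation}
For an orthogonal projection $\Pi$, the filtering equation and It\^o's isometry give, in the sense of absolutely continuous functions,
\begin{equation}\label{eq:fkk}
\frac{d}{dt}\Exp\big|\Pi(X-\Exp[X\mid Y_t])\big|^2=-\Exp\big\|\Pi\Cov(X,b_t^A\mid Y_t)\big\|^2 .
\end{equation}

\paragraph{Variance inequalities.}
An $m$-strongly log-concave law has covariance at most $m^{-1}I_d$ \cite{BL76}. The Gaussian Poincar\'e inequality states that $\Var f(\xi)\leq t\,\Exp|\nabla f(\xi)|^2$ for $\xi\sim\cN(x,tI_d)$.

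\paragraph{Gaussian likelihood ratios.}
Take $n$ independent copies of a real Gaussian pair with correlation $r\in(-1,1)$. Let $W$ be the ratio of their joint density to the product of the marginal densities, evaluated at the sample. Diagonalizing the quadratic form shows that $\log W$ is distributed as $\Gamma+r\sum_{i\leq n}\zeta_i\zeta_i'$, where $\Gamma=-\frac n2\log(1-r^2)$ and the $\zeta_i,\zeta_i'$ are independent standard normals. For $0\leq\lambda\leq1$, convexity gives
\begin{equation*}
\Exp e^{\lambda(\log W-\Gamma)}=(1-\lambda^2r^2)^{-n/2}\leq e^{\lambda^2\Gamma}.
\end{equation*}
Hence, if $\Gamma\leq L$,
\begin{equation}\label{eq:chernoff}
\Prb(\log W>\Gamma+u)\leq e^{-u^2/(4L)},\qquad 0\leq u\leq2L .
\end{equation}
This applies when $W$ is the ratio of the conditional to the marginal density of an isotropic Gaussian vector, given jointly Gaussian data with i.i.d.\ coordinates. One pairs each coordinate with its conditional mean, and $1-r^2$ is then the ratio of the conditional to the marginal variance.

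\section{Appendix: Rigorous proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Step 1: reductions.}
By scaling we take $m=1$. We condition on $C$ and so assume that the shape is deterministic. The general case follows by averaging, using for \eqref{eq:prod} the concavity of the logarithm.

Write $X=\bc_K$, $X'=\bc_J$ and $Y=X+\bq$, so that $\btq-\bq=X-X'$. By \eqref{eq:balance}, the pairs $(K,Y)$ and $(J,Y)$ have the same law. Exchanging $K$ and $J$ according to an independent fair coin preserves this law and the second moments of $X-X'$. We may therefore assume that
\begin{equation}\label{eq:exch}
(K,J,Y)\ \text{and}\ (J,K,Y)\ \text{have the same law.}
\end{equation}
Construct the bridge $Y_t$ of Appendix~\ref{app:tools} from a Brownian motion independent of $(K,J,Y)$.

\smallskip
\emph{Step 2: splitting the entropy at time $1/2$.}
For $1/2<t<1$,
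\begin{equation*}
\log N\geq\cI(J;Y_{1/2})+H(J\mid Y_{1/2})
\geq\cI(K;Y_{1/2})+H(J\mid K,Y_{1/2})-H(J\mid K,Y_t).
\end{equation*}
Moreover $H(J\mid K,Y_t)=H(J\mid K)-\cI(K,J;Y_t)+\cI(K;Y_t)$. Set $R_t=b_t^{(K,J)}-b_t^K$. This vector is orthogonal in $L^2$ to every function of $(K,Y_t)$. Applying \eqref{eq:immse} and letting $t\to1$, we obtain
\begin{equation}\label{eq:split}
2\log N\geq\int_0^{1/2}\Exp|b_t^K-b_t|^2\,dt+\int_{1/2}^1\Exp|R_t|^2\,dt .
\end{equation}

\smallskip
\emph{Step 3: monotonicity.}
Given $K$ and $Y_t$, the vector $Y-X$ has density proportional to
\begin{equation*}
z\mapsto\pi(z)\exp\Big(\frac{\langle u,z\rangle}{1-t}-\frac{t|z|^2}{2(1-t)}\Big),\qquad u=Y_t-tX .
\end{equation*}
Let $\phi_t(u)$ be its mean. The Jacobian $\nabla\phi_t$ is its covariance divided by $1-t$. The density is $(1-t)^{-1}$-strongly log-concave, so $\nabla\phi_t\leq I_d$. Now
\begin{equation*}
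b_t^K=\psi_t(X,Y_t),\qquad b_t^J=\psi_t(X',Y_t),\qquad
\psi_t(x,y):=\frac{x+\phi_t(y-tx)}{1-t},
\end{equation*}
where the second identity follows from \eqref{eq:exch}. Since $\nabla_x\psi_t=(I_d-t\nabla\phi_t)/(1-t)\geq I_d$, the inequality
\begin{equation}\label{eq:mono}
\big\langle\Pi(x-x'),\,\psi_t(x,y)-\psi_t(x',y)\big\rangle\geq|\Pi(x-x')|^2
\end{equation}
holds for $\Pi=I_d$. If $\mu=\cN(0,I_d)$, then $\psi_t(x,y)=x+y/(1-t)$, and \eqref{eq:mono} holds for every orthogonal projection $\Pi$.

\smallskip
\emph{Step 4: bounds on the two integrands.}
Fix an orthogonal projection $\Pi$ of rank $n$ that satisfies \eqref{eq:mono}. Let $\hat X_t=\Exp[X\mid Y_t]=\Exp[X'\mid Y_t]$, and set
\begin{equation*}
U_t=\Pi(X-\hat X_t),\quad U_t'=\Pi(X'-\hat X_t),\quad
v_t=\frac{\Exp|U_t|^2}{n},\quad
\delta=\frac{\Exp|\Pi(X'-X)|^2}{2n}.
\end{equation*}
Assume $\delta>0$. Since $U_t'-U_t=\Pi(X'-X)$, we have $\Exp\langle U_t,U_t'\rangle=n(v_t-\delta)$ and $v_t\geq\delta/2$.

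Apply \eqref{eq:mono} to $X$ and a copy of $X$ that is conditionally independent given $Y_t$. This yields
\begin{equation*}
\Exp\tr\big[\Pi\Cov(X,b_t^K\mid Y_t)\big]=\Exp\langle U_t,b_t^K-b_t\rangle\geq nv_t .
\end{equation*}
By the Cauchy--Schwarz inequality, by \eqref{eq:fkk}, and by the bound $(\tr\Pi G)^2\leq n\|\Pi G\|^2$ for any matrix $G$, it follows that
\begin{equation}\label{eq:first}
\Exp|\Pi(b_t^K-b_t)|^2\geq nv_t,\qquad \frac{d}{dt}\frac1{v_t}\geq1\quad\text{for a.e. }t .
\end{equation}

Next, $\Exp\langle R_t,U_t\rangle=0$. On the other hand $U_t'$ is a function of $(J,Y_t)$. Using the tower property, then \eqref{eq:exch}, then \eqref{eq:mono},
\begin{equation*}
\Exp\langle R_t,U_t'\rangle
=\Exp\langle b_t^J-b_t^K,U_t'\rangle
=\tfrac12\Exp\langle b_t^J-b_t^K,U_t'-U_t\rangle\geq n\delta .
\end{equation*}
Thus $\Exp\langle\Pi R_t,U_t'-\lambda U_t\rangle\geq n\delta$ for every real $\lambda$. For $\lambda=1-\delta/v_t$ one computes $\Exp|U_t'-\lambda U_t|^2=n\delta^2(2/\delta-1/v_t)$. The Cauchy--Schwarz inequality now shows that $2/\delta-1/v_t>0$ and
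\begin{equation}\label{eq:second}
\Exp|\Pi R_t|^2\geq\frac{n}{2/\delta-1/v_t}.
\end{equation}

\smallskip
\emph{Step 5: pairing the times $1/2-s$ and $1/2+s$.}
For $0<s<1/2$, the positive numbers $1/v_{1/2-s}$ and $2/\delta-1/v_{1/2+s}$ have sum at most $2/\delta-2s$, by \eqref{eq:first}. The sum of their reciprocals is therefore at least $2/(1/\delta-s)$. Hence \eqref{eq:first} and \eqref{eq:second} give
\begin{equation}\label{eq:paired}
\int_0^{1/2}\Exp|\Pi(b_t^K-b_t)|^2dt+\int_{1/2}^1\Exp|\Pi R_t|^2dt
\geq\int_0^{1/2}\frac{2n\,ds}{1/\delta-s}=-2n\log\Big(1-\frac\delta2\Big).
\end{equation}
The resulting bound is trivial when $\delta=0$. For $\Pi=I_d$ we have $\cJ=2d\delta$, and \eqref{eq:split} gives \eqref{eq:main}. In the Gaussian case we sum \eqref{eq:paired} over the projections onto $\be_1,\dots,\be_d$ and obtain \eqref{eq:prod}.

\smallskip
\emph{Step 6: Barker's rule.}
Take $\Pi=I_d$. Now $X$ and $X'$ are conditionally i.i.d.\ given $Y$, so $d\delta=\Exp|X-\Exp[X\mid Y]|^2$. Since $Y_t$ is a function of $Y$ and independent noise, $\delta\leq v_t$ for all $t<1$. Integrating the second inequality of \eqref{eq:first} from $t$ to $1$ gives $1/v_t\leq1/\delta-(1-t)$. By \eqref{eq:immse} and the first inequality of \eqref{eq:first},
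\begin{equation*}
2\log N\geq d\int_0^1v_t\,dt\geq-d\log(1-\delta).
\end{equation*}
This is \eqref{eq:barker}. \qed

\subsection{Proof of Corollary~\ref{cor:ess}}

For (i), the Cram\'er--Rao inequality gives $\Var\langle\be_i,\bq\rangle\geq1/(\kappa m)$. Testing the Dirichlet form on the coordinates and summing shows that the gap is at most $\kappa m\cJ/(2d)$. Now apply \eqref{eq:main}.

For (ii), the asymptotic variance of $\langle\be_i,\bq\rangle$ is $\int\frac{1+x}{1-x}\,\sigma_i(dx)$, where $\sigma_i$ is its spectral measure. This is a probability measure with mean $a_i=1-\frac12\Exp\langle\be_i,\btq-\bq\rangle^2$. Jensen's inequality gives $1+\mathrm{ESS}_i\leq2/(1+a_i)$, and \eqref{eq:prod} completes the proof. \qed

\subsection{A random coding construction}\label{app:coding}

\begin{Lemma}\label{lem:is}
Let $0<M\leq p$ and let $W\geq0$ be a random variable. Let $W_2,\dots,W_p\geq0$ be conditionally i.i.d.\ given a $\sigma$-algebra $\cF$, with
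\begin{equation*}
\Exp[W_2\mid\cF]=1,\qquad \Exp[W_2;\,W_2>M]=\Prb(W>M).
\end{equation*}
Set $Z=(W+W_2+\dots+W_p)/p$ and $\varepsilon=\sqrt{M/p}+\Prb(W>M)$. Then
\begin{equation*}
\Exp[1\wedge(W/p)]\leq\varepsilon,\qquad \Exp[1\wedge(Z-1)_+]\leq2\varepsilon .
\end{equation*}
\end{Lemma}

\begin{proof}
The first bound follows by splitting on $\{W>M\}$. Let $T=p^{-1}\sum_{k\geq2}W_k1_{\{W_k\leq M\}}$. Given $\cF$, it has mean at most $1$ and variance at most $M/p$. Thus $\Exp(T-1)_+\leq\sqrt{M/p}$. The terms omitted from $T$ contribute at most $\Prb(W>M)$ in mean. Adding these bounds to the first gives the second.
\end{proof}

Call the law of a triple $(X,X',Y)$ \emph{admissible} if it has three properties:
\begin{itemize}
\item it is invariant under the exchange of $X$ and $X'$;
\item $Y-X$ has law $\mu$ and is independent of $X$;
\item given $(X,Y)=(x,y)$, the vector $X'$ has a positive density $w(x,\cdot,y)$ with respect to the law $\nu$ of $X$.
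\end{itemize}
The joint density $\pi(y-x)w(x,x',y)$ is then symmetric in $(x,x')$.

Given an admissible law, let the $\bc_j$ be i.i.d.\ from $\nu$ and let $K$ be uniform. Put $w_{k,j}=w(\bc_k,\bc_j,\by)$ and $Z_k=p^{-1}\sum_{j\neq k}w_{k,j}$. Use the Metropolis--Hastings rule on the labels with proposal probabilities $w_{k,j}/(pZ_k)$. By the symmetry just noted, this rule is
\begin{equation*}
\alpha_{k,j}=\frac{w_{k,j}}{p\max(Z_k,Z_j)},\qquad j\neq k .
\end{equation*}
By exchangeability, $\cJ=p\,\Exp[\,|\bc_0-\bc_1|^2\alpha_{0,1}\mid K=0\,]$. The factor $w_{0,1}$ changes the law of $(\bc_0,\bc_1,\by)$ into that of $(X,X',Y)$, and leaves $\bc_2,\dots,\bc_p$ independent with law $\nu$. Under this new law,
\begin{equation}\label{eq:exact}
\cJ=\Exp\frac{|X-X'|^2}{\max(Z_0,Z_1)}.
\end{equation}
Lemma~\ref{lem:is} applies to $Z_0$, with $\cF=\sigma(X,X',Y)$, $W=w(X,X',Y)$ and $W_k=w(X,\bc_k,Y)$. By symmetry it also applies to $Z_1$. Since $1/z\geq1-(1\wedge(z-1)_+)$ for $z>0$, there is a random variable $F\in[0,1]$ such that
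\begin{equation}\label{eq:lower}
\cJ\geq\Exp\big[|X-X'|^2(1-F)\big],\qquad
\Exp F\leq4\sqrt{M/p}+4\,\Prb(W>M).
\end{equation}

If $X$ and $X'$ are conditionally independent given $Y$, then $w_{k,j}$ does not depend on $k$ and is proportional to $\pi(\bq_j)$. Barker's rule then has $\alpha_{0,1}=w_{0,1}/(pZ_0+w_{1,0})$. It therefore satisfies \eqref{eq:exact} with denominator $Z_0+w_{1,0}/p$. As $w_{1,0}$ has the law of $W$, the two bounds of Lemma~\ref{lem:is} show that Barker's rule satisfies \eqref{eq:lower} as well.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

For (i), let $s=2\rho/(1-\rho)$. Take independent $X\sim\cN(0,sI_d)$ and $\bq,\xi\sim\cN(0,I_d)$, and set
\begin{equation*}
Y=X+\bq,\qquad X'=\rho X+2\rho\bq+\sqrt{2\rho(1-\rho)}\,\xi .
\end{equation*}
Then $\Cov(X')=sI_d$ and $\Cov(X',Y)=sI_d=\Cov(X,Y)$, so this law is admissible. Up to terms that do not involve $x'$,
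\begin{align*}
\log w(x,x',y)
&=-\frac{|x'+\rho x-2\rho y|^2}{4\rho(1-\rho)}+\frac{|x'|^2}{2s}\\
&=\frac1{1-\rho}\Big(\log\pi(y-x')+\frac\rho4|x'|^2-\frac12\langle x,x'\rangle\Big).
\end{align*}
The sampler of Appendix~\ref{app:coding} is thus Algorithm~\ref{alg:over}. We have $\Exp|X-X'|^2=4d\rho$. The ratio of the conditional to the marginal variance of $X'$ is $(1-\rho)^2$, so $\log W$ has mean $-d\log(1-\rho)=\Lambda$.

Take $M=p/L^2$. For large $N$, \eqref{eq:Lambda} gives $\log M-\Lambda\geq2\sqrt{L\log L}$. Then \eqref{eq:chernoff} gives $\Prb(W>M)\leq1/L$, and so $\Exp F\leq8/L$. Since $X-X'$ is a centered Gaussian, $\Exp|X-X'|^4\leq3(\Exp|X-X'|^2)^2$. By \eqref{eq:lower} and the Cauchy--Schwarz inequality,
\begin{equation*}
\cJ\geq\big(1-\sqrt{24/L}\big)\,4d(1-e^{-\Lambda/d})
\geq\big(1-\sqrt{24/L}\big)\frac\Lambda L\,4d(1-e^{-L/d}).
\end{equation*}
The last step uses the concavity of $x\mapsto1-e^{-x}$. This proves (i).

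For (ii), let $s=e^{2\Lambda/d}-1$, $X\sim\cN(0,sI_d)$ and $Y=X+\bq$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then $\log W$ has mean $\frac d2\log(1+s)=\Lambda$, and $\Exp|X-X'|^2=2d(1-e^{-2\Lambda/d})$. The same estimates apply. \qed

\subsection{Proof of Proposition~\ref{prop:mtm}}

Let $V=(\bv_j)_j$, let $J$ be the selected index, and write $h$ for differential entropy. Given $(V,J)$, the midpoint $(\bq+\btq)/2$ is a translate of $\bq$. Its unconditional second moment is $d-\cJ/4$. Since the Gaussian maximizes entropy at a given second moment,
\begin{equation*}
\frac d2\log(2\pi e)-\log N\leq h(\bq\mid V,J)
=h\Big(\frac{\bq+\btq}2\,\Big|\,V,J\Big)
\leq\frac d2\log\Big(2\pi e\Big(1-\frac{\cJ}{4d}\Big)\Big).
\end{equation*}
This is the upper bound.

For the lower bound let $D=-2\rho\bq+2\sqrt{\rho(1-\rho)}\,\xi$, with $\bq,\xi$ independent standard normal vectors. Then $D\sim\nu:=\cN(0,4\rho I_d)$, and the pair $(\bq,\bq+D)$ is exchangeable. Let $w(\bq,\cdot)$ be the density of $D$ given $\bq$ with respect to $\nu$. Expanding the square shows that $w(\bq,\cdot)$ is proportional to $\omega(\bq,\cdot)$. Exchangeability gives $\pi(\bq)w(\bq,\bv)=\pi(\bq+\bv)w(\bq+\bv,-\bv)$.

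The acceptance probability is therefore $1\wedge(Z_0/Z_1)$, where $Z_0$ and $Z_1$ are the averages of $w$ over the $p$ forward and the $p$ reverse increments. The change of measure that gave \eqref{eq:exact} now gives $\cJ=\Exp[|D|^2/\max(Z_0,Z_1)]$, and Lemma~\ref{lem:is} applies with $W=w(\bq,D)$. Here $\log W$ has mean $-\frac d2\log(1-\rho)=\Lambda$, and $\Exp|D|^2=4d\rho$. We conclude as in Appendix~\ref{app:sharp}. \qed

\subsection{Proof of Theorem~\ref{thm:simplex}(i)}

Condition on the shape, and write its squared edge length as $2r^2$. The estimates below are the same for each label, so take $K=0$. Let $\xi_0,\dots,\xi_p$ be independent standard normals, and set
\begin{equation*}
W_0=e^{r\xi_0+r^2/2},\qquad W_j=e^{r\xi_j-r^2/2}\quad(j\geq1).
\end{equation*}
The vectors $(\pi(\bq_j)/\pi(\bq_0))_{j\geq1}$ and $(W_j/W_0)_{j\geq1}$ have the same law, as their logarithms are Gaussian with equal means and covariances. If $a$ is the probability of a move, the conditional jump distance is $2r^2a$.

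By \eqref{eq:balance}, $\pi(\bq_0)(1-\alpha_{0,0})\leq\sum_{j\geq1}\pi(\bq_j)$. Write $\Psi$ for the standard normal distribution function. Jensen's inequality, conditionally on $W_0$, gives
\begin{equation*}
a\leq\Exp\Big[1\wedge\frac N{W_0}\Big]\leq\Prb(\log W_0\leq L+r)+e^{-r}
=\Psi\Big(\frac{L-r^2/2}{r}+1\Big)+e^{-r}.
\end{equation*}
Fix $\theta\in(0,1)$. There are four ranges of $r$.
\begin{itemize}
\item If $r^2\leq2L-2\theta\ell$, then $2r^2a\leq4L-4\theta\ell$.
\item If $2L-2\theta\ell\leq r^2\leq2L$, the argument of $\Psi$ is at most $(\theta+o(1))\sqrt{\log L}$. Hence $2r^2a\leq4L-L^{1-\theta^2/2+o(1)}$.
\item If $2L\leq r^2\leq2.1L$, then $2r^2a\leq4.2(\Psi(1)+o(1))L<3.6L$.
\item If $r^2\geq2.1L$, the argument of $\Psi$ is at most $1-r/42$, and $2r^2a=o(1)$.
\end{itemize}
So $\cJ\leq4L-4\theta\ell$ for all large $N$. Letting $\theta\to1$ proves the upper bound.

Under Barker's rule, $a=p\,\Exp[W_1/(W_0+\dots+W_p)]$. Weighting by $W_1$ turns $W_1$ into an independent copy $W$ of $W_0$. Hence $a=\Exp[(Z+W_0/p)^{-1}]\geq1-3\varepsilon$, in the notation of Lemma~\ref{lem:is}. Take $r^2/2=L-\ell-3\log L$ and $M=p/L^2$. For large $N$,
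\begin{equation*}
\Prb(W>M)\leq\Prb(r\xi_0>\ell)\leq e^{-\ell^2/(4L)}=L^{-1/2}.
\end{equation*}
Thus $a=1-O(L^{-1/2})$ and $\cJ\geq4L-4\ell-O(\sqrt L)$. \qed

\subsection{Proof of Theorem~\ref{thm:simplex}(ii)}

Condition on the shape and discard labels with $\beta_k=0$. We may assume $\cJ\geq4L-4\ell$, since otherwise there is nothing to prove. We use the notation of Appendix~\ref{app:main}, with $Y_1=Y$. Since the target is Gaussian, $Y_t-tX$ is a Brownian motion on $[0,1]$ independent of $K$, and $b_t^K-b_t=X-\hat X_t$. Set
\begin{equation*}
V_t=\Exp|X-\hat X_t|^2,\qquad \Sigma_t=\Cov(X\mid Y_t),\qquad H_*=H(K\mid Y).
\end{equation*}
Then $\cJ=2V_1$. By \eqref{eq:fkk} and \eqref{eq:immse}, $V_t'=-\Exp\|\Sigma_t\|^2$ and $\int_0^1V_t\,dt\leq2(L-H_*)$. In particular $\cJ\leq4L-4H_*$, and it suffices to show that $H_*\geq(1-o(1))\ell$.

\smallskip
\emph{Step 1: the posterior mean is nearly a function of the label.}
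We have $V_1\geq2L-2\ell$ and $\int_0^1V_t\,dt\leq2L$. As $V_t$ is nonincreasing, $V_{1/2}-V_1\leq4\ell$. Hence $\Exp\|\Sigma_t\|^2\leq8\ell$ for some $t\in[1/2,1)$. The Jacobian of $\hat X_t$ as a function of $Y_t$ is $\Sigma_t$. The Poincar\'e inequality, conditionally on $K$, thus gives $\Exp|\hat X_t-\Exp[\hat X_t\mid K]|^2\leq8\ell$. Also $\Exp|\hat X_1-\hat X_t|^2=V_t-V_1\leq4\ell$. Therefore
\begin{equation}\label{eq:small}
\Exp\big|\hat X_1-\Exp[\hat X_1\mid K]\big|^2\leq24\ell .
\end{equation}

\emph{Step 2: the slope of the log posterior.}
Let $g$ be the density of $Y$, and define
\begin{equation*}
f_k(z)=-\log\Prb(K=k\mid Y=\bc_k+z)=\log\frac1{\beta_k}+\log\frac{g(\bc_k+z)}{\pi(z)} .
\end{equation*}
This function is nonnegative. It is convex, being the logarithm of a sum of exponentials of affine functions, and $\nabla f_K(\bq)=\hat X_1-X$. Let $H_k=\Exp f_k(\bq)$ and $a_k=\Exp\nabla f_k(\bq)$. Then $\Exp H_K=H_*$, and \eqref{eq:small} gives
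\begin{equation*}
\Exp|a_K|^2\geq V_1-24\ell\geq2L-26\ell .
\end{equation*}
Jensen's inequality gives $\Exp\log[g(\bc_k+a_k+\bq)/\pi(\bq)]\leq0$. Together with the convexity of $f_k$, this yields
\begin{equation*}
H_k+|a_k|^2\leq\Exp f_k(\bq+a_k)\leq\log(1/\beta_k)+\tfrac12|a_k|^2 .
\end{equation*}
Hence $|a_k|^2\leq2\log(1/\beta_k)$, and so $\Exp(|a_K|^2-2L)_+\leq2\sum_k\beta_k\log_+\frac1{N\beta_k}\leq2$. It follows that
\begin{equation*}
\bar a:=\Exp|a_K|\geq\frac{\Exp[\,|a_K|^2\wedge2L\,]}{\sqrt{2L}}\geq(1-o(1))\sqrt{2L}.
\end{equation*}

\emph{Step 3: conclusion.}
Apply the Poincar\'e inequality to $f_k(z)-H_k-\langle a_k,z\rangle$, and use \eqref{eq:small}. Then use $f_k\geq0$ and Jensen's inequality. For a standard normal $\xi$ independent of $K$, this gives
\begin{align*}
24\ell&\geq\Exp\big(f_K(\bq)-H_K-\langle a_K,\bq\rangle\big)^2
\geq\Exp\big(|a_K|\xi-H_K\big)_+^2\\
&\geq\Exp(\bar a\xi-H_*)_+^2\geq\bar a^2\,\Prb\big(\xi>1+H_*/\bar a\big).
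\end{align*}
The last probability is therefore at most $L^{-1/2+o(1)}$. This forces $H_*/\bar a\geq(1-o(1))\sqrt{\log L}$, and so $H_*\geq(1-o(1))\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:simplex}(iii)}

Let $n=\lceil2L^2/\ell\rceil$, which is at most $p\leq d$ for large $N$. The sampler moves only the first $n$ coordinates, so we work in $\RR^n$. Fix $\theta\in(0,1)$ and set
\begin{equation*}
M=p/L^2,\qquad \Gamma=L-\ell-5\log L,\qquad v=1-e^{-2\Gamma/n}.
\end{equation*}
A Taylor expansion gives
\begin{equation}\label{eq:taylor}
v\to0,\qquad nv=2L-(3+o(1))\ell,\qquad nv^2=(2+o(1))\ell .
\end{equation}

\emph{Step 1: an over-relaxed Gaussian triple.}
Let $Y\sim\cN(0,(1-v)^{-1}I_n)$. Independently, let $(U,U')$ be centered and jointly Gaussian, with $\Cov(U)=\Cov(U')=vI_n$ and $\Cov(U,U')=-\theta v^2I_n$. Set $X=vY+U$ and $X'=vY+U'$. Then $\Cov(X)=\Cov(X,Y)=\frac v{1-v}I_n$, so $Y-X$ is standard normal and independent of $X$. This law, which we call $\Prb_0$, is therefore admissible.

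Let $w_0$ be its conditional density. The variable $\log w_0(X,X',Y)$ has mean
\begin{equation*}
\Gamma-\frac n2\log(1-\theta^2v^2)=L-(1-\theta^2+o(1))\ell .
\end{equation*}
Let $w_1(\cdot,y)$ be the density of $X$ given $Y=y$, with respect to the law of $X$. Then $\log w_1(X,Y)$ has mean $\Gamma$. By \eqref{eq:chernoff}, for large $N$,
\begin{equation}\label{eq:tails}
\Prb_0\big(w_0(X,X',Y)>M/2\big)=o(1),\qquad
\Prb_0\big(Lw_1(X,Y)>M/2\big)\leq L^{-1/2}.
\end{equation}

\emph{Step 2: removing the large weights.}
The first bound in \eqref{eq:tails} is too weak for \eqref{eq:lower}, so we modify the law. Let $\cE$ be the event that $w_0(X,X',Y)>M/2$, or $w_0(X',X,Y)>M/2$, or an independent coin with success probability $1/L$ succeeds. Then $\Prb_0(\cE)\to0$ and $\Prb_0(\cE\mid Y)\geq1/L$. On $\cE$, replace $X$ and $X'$ by two independent draws from the law of $X$ given $Y$ and $\cE$. Call the resulting law $\Prb$.

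Since $\cE$ is symmetric in $X$ and $X'$, the new law is exchangeable and the law of $(X,Y)$ is unchanged. It is admissible, with conditional density
\begin{equation*}
w(x,x',y)\leq M/2+Lw_1(x',y).
\end{equation*}
Here the first term bounds the contribution of $\cE^c$ and the second that of $\cE$. By \eqref{eq:tails}, $\Prb(W>M)\leq L^{-1/2}$. The sampler of Appendix~\ref{app:coding} built from $\Prb$ thus satisfies \eqref{eq:lower} with $\Exp F=O(L^{-1/2})$.

\smallskip
\emph{Step 3: the jump distance.}
Continue to write $U=X-vY$ and $U'=X'-vY$. Under $\Prb$,
\begin{equation*}
\Exp\langle U,U'\rangle
=-\theta nv^2-\Exp_0[\langle U,U'\rangle;\cE]
+\Exp_0\Big[\Prb_0(\cE\mid Y)\,\big|\Exp_0[U\mid Y,\cE]\big|^2\Big].
\end{equation*}
The second term is $o(\ell)$ by the Cauchy--Schwarz inequality, because $\Exp_0\langle U,U'\rangle^2\leq n^2v^4+2nv^2=O(\ell^2)$. The third term is at most $v$, because for every unit vector $\be$,
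\begin{equation*}
\Prb_0(\cE\mid Y)\,\langle\be,\Exp_0[U\mid Y,\cE]\rangle^2\leq\Exp_0[\langle\be,U\rangle^2\mid Y]=v .
\end{equation*}
By \eqref{eq:taylor},
\begin{equation*}
\Exp|X-X'|^2=2nv-2\Exp\langle U,U'\rangle=4L-(6-4\theta+o(1))\ell .
\end{equation*}
Finally, $|U|^2$ and $|U'|^2$ have mean $nv$ and variance $2nv^2$. Therefore
\begin{equation*}
\Exp\big[|X-X'|^2F\big]\leq2\Exp\big[(|U|^2+|U'|^2)F\big]
\leq4nv\,\Exp F+4\sqrt{2nv^2}=O(\sqrt L)=o(\ell).
\end{equation*}
Hence $\cJ\geq4L-(6-4\theta+o(1))\ell$. Letting $\theta\to1$ sufficiently slowly with $N$ completes the proof. \qed

\end{document}
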